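# The Uniqueness Threshold for Candecomp/Parafac and Indscal with Discrete Random Component Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic uniqueness conditions for Candecomp/Parafac and Indscal assume that the component matrices have a continuous distribution. We determine how far this assumption can be relaxed for large arrays. Let the entries of the first two component matrices be independent draws from any fixed nondegenerate distribution, for instance random signs. Let these matrices have $I$ and $J$ rows, with $J/I\ge1$ bounded, and let the third component matrix have full column rank. As $I\to\infty$, the probability of uniqueness passes from nearly one to nearly zero at $(I-1)(J-1)$ components, within a window of width $O(I/\log I)$. For Indscal, the same happens at $I(I-1)/2$ components. For random signs below the window, the probability of nonuniqueness is asymptotically equal to the probability of two proportional columns.

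Key words: Candecomp, Parafac, Indscal, three-way arrays, uniqueness, discrete random matrices.

## 1. Introduction

The Candecomp/Parafac (CP) model of Carroll and Chang (1970) and Harshman (1970) writes the slices of the fitted part of a real $I\times J\times K$ array as

$$\mathbf X_k=\sum_{r=1}^R c_{kr}\,\mathbf a_r\mathbf b_r^T,\qquad k=1,\dots,K. \tag{1}$$

The vectors $\mathbf a_r$, $\mathbf b_r$, $\mathbf c_r$ are the columns of the component matrices $\mathbf A$, $\mathbf B$, $\mathbf C$. Indscal is the case $\mathbf B=\mathbf A$. A decomposition is *essentially unique* if every other decomposition (1) of the same array arises from it by permuting and rescaling components. Kruskal (1977) proved that $k_A+k_B+k_C\ge 2R+2$ is sufficient. Here, the k-rank $k_A$ is the largest $x$ such that any $x$ columns of $\mathbf A$ are linearly independent.

Far more components are possible when $\mathbf A$ and $\mathbf B$ are random. Stegeman, Ten Berge, and De Lathauwer (2006) considered the following assumptions:

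(A1) $(\mathbf A,\mathbf B)$ has a continuous distribution, equivalent to Lebesgue measure;

(A2) $\mathbf C$ has full column rank;

(A3) $R(R-1)/2\le I(I-1)J(J-1)/4$.

They concluded that uniqueness holds almost surely, and conjectured an analogue for Indscal. Like De Lathauwer (2006), they argued through the rank of a matrix $\mathbf U$ of products of minors, introduced by Jiang and Sidiropoulos (2004). See Johnston, Lovitz, and Vijayaraghavan (2023) and Dastidar, Weicht, and Wein (2025) for a gap in De Lathauwer's argument and for later bounds on this rank.

Assumption (A3) has since been relaxed by other means. Under (A1) and (A2), the condition $R\le (I-1)(J-1)$ suffices when $I,J\ge3$, and it is sharp over the complex field. For Indscal with $I\ge4$, the condition $R\le I(I-1)/2$ suffices. See Chiantini and Ottaviani (2012) and Domanov and De Lathauwer (2015).

These results say that the nonunique cases have measure zero. They give no information on loadings that are signs, binary indicators or counts, since all such matrices together form a set of measure zero. The conclusion can even be reversed. Let $I=3$, $J=4$, $R=5$, so that (A3) holds. Any $3\times5$ sign matrix has two proportional columns, and then the decomposition is never unique.

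In this paper, we show that (A1) can nevertheless be dropped for large arrays. Fix a distribution $F$ on the real line and a number $\rho\in(0,1)$ with $F(\{x\})\le\rho$ for all $x$. Such a $\rho$ exists unless $F$ is a point mass. Fix $\kappa\ge1$, and put $\lambda=4000(1+\kappa)\log(16/\rho^3)$. For CP we retain (A2) and assume:

(A1\*) the entries of $\mathbf A$ and $\mathbf B$ are independent with distribution $F$, and $I\le J\le\kappa I$;

(A3\*) $R\le (I-1)(J-1)-\lambda (I+J)/\log(I+J)$.

For Indscal we take $\kappa=1$ and assume:

(B1\*) the entries of $\mathbf A$ are independent with distribution $F$;

(B2) $\mathbf B=\mathbf A$ and $\mathbf C$ has full column rank;

(B3\*) $R\le I(I-1)/2-\lambda I/\log I$.

In both models, $\mathbf C$ may depend on the other matrices. We prove that the probability of nonuniqueness is exponentially small in $I$. Two lower bounds show how little can be improved. First, the bounds on $R$ cannot be raised by more than $O(I/\log I)$, even if only real alternatives count. Second, for signs, our bound on the probability of nonuniqueness is asymptotically attained.

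The closest results for discrete distributions concern linear spans. Odlyzko (1988) showed that the span of at most $n-10n/\log n$ random sign vectors of length $n$ rarely contains a further sign vector. Kahn, Komlós, and Szemerédi (1995) extended this to $n-O(1)$ vectors. Linear independence of discrete random rank-1 arrays was studied by Anari et al. (2018) and Baldi and Vershynin (2019). Luh (2026) reached the dimension threshold for tensor powers of sign vectors. Uniqueness asks for more, because the span must avoid a continuum of rank-1 matrices. We know of no earlier uniqueness result for a fixed discrete distribution that reaches $R=(1-o(1))IJ$.

In the sequel, $R\ge3$ and $I\to\infty$. Implied constants depend only on $F$, $\rho$ and $\kappa$. For a complex vector $\mathbf d$, we write

$$\mathbf D=\operatorname{diag}(\mathbf d),\qquad \mathbf P_r=\mathbf a_r\mathbf b_r^T,\qquad \mathbf X(\mathbf d)=\sum_r d_r\mathbf P_r=\mathbf A\mathbf D\mathbf B^T .$$

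The *weight* of $\mathbf d$ is its number of nonzero entries. We call $\mathbf d$ a *solution* if $\operatorname{rank}\mathbf X(\mathbf d)\le1$.

Varieties are complex and affine, and may be reducible. The degree of a variety is the sum of the degrees of its irreducible components. We use two published inequalities.

- Bézout's inequality: $\deg(Y\cap Z)\le\deg Y\deg Z$ (Heintz, 1983).
- The Kolmogorov–Rogozin inequality: a sum of $g$ independent real variables, each with atoms at most $\rho$, has atoms $O(g^{-1/2})$ (Rogozin, 1961).

The $I\times J$ matrices of rank at most 1 form a variety of dimension $I+J-1$ and degree $\binom{I+J-2}{I-1}$. By Bézout's inequality, its preimage under a linear map has no larger degree.

Our starting point is the following criterion of Jiang and Sidiropoulos (2004).

**Lemma 1.** *Let $\mathbf C$ have full column rank. If all solutions have weight at most 1, then (1) is essentially unique, even among complex decompositions. If some real solution has weight at least 2, then there is an essentially different real decomposition. It is of Indscal form if $\mathbf B=\mathbf A$.*

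*Proof.* In the first case, the $\mathbf P_r$ are linearly independent and have the same span as the slices. Any other decomposition gives a basis of this span consisting of rank-1 matrices. These are multiples of the $\mathbf P_r$, and they determine $\mathbf C$.

In the second case, say $d_1d_2\ne0$. Replace $\mathbf P_1$ by $\mathbf X(\mathbf d)/d_1$, and $\mathbf c_r$ by $\mathbf c_r-(d_r/d_1)\mathbf c_1$ for $r>1$. The array is unchanged, and the new $\mathbf c_2$ is not proportional to any column of $\mathbf C$. □

## 2. The Threshold in Candecomp/Parafac

Our main result is the following.

**Theorem 1.** *Suppose (A1\*) and (A2) hold, and let $I\to\infty$.*

*(a) Under (A3\*), the probability that $k_A,k_B\ge2$ and yet the decomposition is not essentially unique is at most $\rho^{(2-o(1))I}$. Consequently, the decomposition is essentially unique with probability at least $1-\rho^{(1-o(1))I}$.*

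*(b) If $R\ge(I-1)(J-1)+2(I+J)^{4/5}$, then there is an essentially different real decomposition with probability $1-\exp(-\Omega(I^{4/5}))$.*

The condition $k_A,k_B\ge2$ is necessary for uniqueness, by Lemma 1. Part (a) says that, up to a very small probability, it is also sufficient.

**Corollary 1.** *Suppose (A1\*), (A2) and (A3\*) hold, with $F$ uniform on $\{-1,1\}$ and $\rho=1/2$. Then the probability of nonuniqueness is*

$$(1+o(1))\binom R2\left(2^{1-I}+2^{1-J}\right).$$

The plan for part (a) is as follows. We sample $IJ$ components, which is more than we need. We show that every solution of this larger system has either a small weight or almost full weight. Next, we delete components at random. Each deletion is likely to lower the dimension of any family of solutions of almost full weight. Hence, slightly more than $I+J$ deletions remove them all. Solutions of small weight are handled directly.

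We formulate the argument so that it also covers Indscal. Let $\mathbf V$ be the matrix obtained by stacking $\mathbf A$ on $\mathbf B$. It has independent entries, $n=I+J$ rows, and columns $\mathbf v_r$. Put $N=IJ$ and $R^*=(I-1)(J-1)$. Lemmas 5–9 use only the following facts.

(F1) The matrices $\mathbf A$ and $\mathbf B$ each consist of distinct rows of $\mathbf V$. We have $I\le J\le n\le(1+\kappa)I$ and $I^2/4\le N\le n^2$. At least $N-n$ unordered pairs of distinct rows of $\mathbf V$ consist of a row of $\mathbf A$ and a row of $\mathbf B$.

(F2) There is an $N$-dimensional complex space $\mathcal Q$ of quadratic forms in $\mathbf v_r$, each a linear function of $\mathbf P_r$. There is a constant $\beta\in(0,1)$ such that $\Pr(M(\mathbf v_r)\ne0)\ge\beta$ for every nonzero $M\in\mathcal Q$.

(F3) With probability 1, the matrices of rank at most 1 in the complex span of the $\mathbf P_r$ form a variety of dimension at most $N-R^*$. Also, $N-R^*\le n$.

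Facts (F1) and (F3) are clear. For (F2), take the bilinear forms $\mathbf a^T\mathbf M\mathbf b$. Suppose a quadratic form contains a term $v_iv_j$ with $i\ne j$. Resample $v_i$ and $v_j$ independently. The alternating sum of the four resulting values is a nonzero multiple of $(v_i-v_i')(v_j-v_j')$. It is nonzero with probability at least $(1-\rho)^2$. Hence, we may take $\beta=(1-\rho)^2/4$.

We begin with three general lemmas. The first uses Bézout's inequality in the manner of Heintz and Schnorr (1982). All events to which we apply these lemmas are semialgebraic, and hence measurable.

**Lemma 2.** *Let $Y$ be a variety of dimension at most $k$, and let $\mathcal G$ be a fixed set. Let $Z_1,\dots,Z_t$ be independent random varieties, each defined by polynomials of degree at most $e$, where $e\ge1$. Suppose $\Pr(z\in Z_j)\le\theta$ for all $z\in\mathcal G$ and all $j$, where $0<\theta\le1$. Then*

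$$\Pr(\mathcal G\cap Y\cap Z_1\cap\dots\cap Z_t\ne\emptyset)\le \deg Y\cdot e^k\min\{2^t,(t+1)^k\}\,\theta^{t-k}.$$

*Proof.* Put $\varphi(k,t)=\sum_{j=0}^k\binom tj\theta^{t-j}$ and $\varphi(-1,t)=0$. We prove the stronger bound $\deg Y\cdot e^k\varphi(k,t)$ by induction on $t$. The case $t=0$ is trivial. By summing over components, we may assume that $Y$ is irreducible and meets $\mathcal G$.

Then $Y\subseteq Z_1$ has probability at most $\theta$. Otherwise, a defining polynomial of $Z_1$ cuts $Y$ in a variety of dimension at most $k-1$ and degree at most $e\deg Y$. Apply the induction hypothesis in both cases, and use $\varphi(k,t)=\theta\varphi(k,t-1)+\varphi(k-1,t-1)$. □

The next lemma extends a bound of Odlyzko (1988), which is the case $k=0$, to families of linear systems.

**Lemma 3.** *Let $\boldsymbol\xi$ have independent entries with atoms at most $\rho$. Let the entries of $\mathbf H(z)$ and $\mathbf y(z)$ be polynomials of degree at most $e$ in $z\in\mathbb C^k$, and let $e,m\ge1$. The probability that some $z$ satisfies both $\operatorname{rank}\mathbf H(z)\ge m$ and $\mathbf H(z)\boldsymbol\xi=\mathbf y(z)$ is at most $(4em^2/\rho)^k\rho^m$.*

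*Proof.* Restrict $z$ to a variety $Y$ of dimension at most $j$. We prove the bound $(j+1)\deg Y\,(2em^2/\rho)^j\rho^m$ by induction on $j$. The lemma then follows with $Y=\mathbb C^k$.

We may assume that $Y$ is irreducible, and that some $m\times m$ minor $\mu(z)$ of $\mathbf H(z)$ is not identically zero on $Y$. Condition on the entries of $\boldsymbol\xi$ outside the columns of this minor. By Cramer's rule, the remaining $m$ entries must satisfy equations $\mu(z)\xi_i=f_i(z)$ of degree at most $em$. These equations are independent random conditions on $z$. When $\mu(z)\ne0$, each holds with probability at most $\rho$. By Lemma 2, the points with $\mu(z)\neq0$ contribute at most $\deg Y\,(2em^2/\rho)^j\rho^m$.

The other points form a variety of dimension at most $j-1$ and degree at most $em\deg Y$. It is empty if $j=0$, and is covered by the induction hypothesis otherwise. □

The third lemma is an inequality of the type of Halász (1977). The use of Hölder's inequality follows Ferber, Jain, and Zhao (2022).

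**Lemma 4.** *Let the $\alpha_r$ be independent with distribution $F$, and let the $\mathbf z_r$ be fixed complex vectors. Suppose there are $g\ge2$ disjoint sets of $\ell$ indices, on each of which the $\mathbf z_r$ are linearly independent. Then every atom of $\sum_r\alpha_r\mathbf z_r$ is at most $(c/\sqrt g)^\ell$, where $c$ depends only on $\rho$.*

*Proof.* We may assume that $g$ is even. Regard the vectors as real vectors of twice the length. The probability that a random vector equals $\mathbf y$ is the limit of the mean of $\exp(-\mathrm i\,\mathbf t^T\mathbf y)\phi(\mathbf t)$ over large centered cubes, where $\phi$ is its characteristic function.

Let $\phi_j$ be the characteristic function of the part of the sum belonging to the $j$th set. Then $|\phi|\le\prod_j|\phi_j|$. By Hölder's inequality, it suffices to bound the limiting mean of each $|\phi_j|^g$.

Now $|\phi_j|^g$ is the characteristic function of $\sum\zeta_r\mathbf z_r$, summed over the $j$th set. Here, the $\zeta_r$ are independent, and each is a sum of $g/2$ differences of independent draws from $F$. The limiting mean is thus $\Pr(\sum\zeta_r\mathbf z_r=\mathbf 0)=\Pr(\zeta_1=0)^\ell$. The Kolmogorov–Rogozin inequality completes the proof. □

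We call an event *negligible* if, for every fixed $c$, its probability is at most $\exp(-cn)$ for large $n$. The following lemma shows that the $\mathbf P_r$ fill up the available space at almost full speed.

**Lemma 5.** *Let $\mathcal Q'$ be a fixed subspace of $\mathcal Q$ of dimension $N'\ge N-n$. Let $\mathcal M_r$ consist of the forms in $\mathcal Q'$ that vanish at $\mathbf v_1,\dots,\mathbf v_r$. Then the event $\dim\mathcal M_{N'}>n^{3/4}$ is negligible. Also, $\mathcal M_{N'+\lceil n^{4/5}\rceil}=\{0\}$ with probability $1-\exp(-\Omega(n^{4/5}))$.*

*Proof.* Put $b=\lceil n^{1/2}\rceil$, $g=\lceil n^{1/3}\rceil$ and $p=\lceil\log_2n\rceil$. Using binary digits, choose $p$ bipartitions $\pi$ of the $n$ coordinates such that any two coordinates are separated by one of them. For a form $M$, let $\mathbf M_\pi$ be the matrix of coefficients of the $v_iv_j$ with $i$ on the first side of $\pi$ and $j$ on the second. Call $M$ *simple* if $\operatorname{rank}\mathbf M_\pi<b$ for all $\pi$.

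A simple form is specified by its $n$ diagonal coefficients and a factorization of each $\mathbf M_\pi$. Hence, the simple forms lie in the image of a polynomial map of degree 2 on $\mathbb C^{k}$, with $k=pbn+n$. Apply Lemma 2 to this parameter space, with $t=\lfloor N/2\rfloor$ and $\theta=1-\beta$. Except with probability $\exp(-\Omega(n^2))$, no nonzero simple form in $\mathcal Q$ vanishes at the first $\lfloor N/2\rfloor$ columns.

Call step $r$ *eligible* if the simple forms have codimension at least $pg$ in $\mathcal M_r$. Every $r<\lfloor N/2\rfloor$ is eligible, since then $\dim\mathcal M_r\ge N/2-n\ge k+pg$. Outside the above exception, every later $r$ with $\dim\mathcal M_r\ge pg$ is eligible too.

Condition on the first $r$ columns, and suppose $r$ is eligible. The simple forms are an intersection of $p$ cones, and the codimension of an intersection of cones is at most the sum of their codimensions. Hence, for some $\pi$, the cone $\operatorname{rank}\mathbf M_\pi<b$ has codimension at least $g$ in $\mathcal M_r$. A general $g$-dimensional subspace $\mathcal M'$ of $\mathcal M_r$ meets this cone only in 0.

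Let $\theta_0$ be the probability that all of $\mathcal M'$ vanishes at $\mathbf v_{r+1}$. We use decoupling, as in Costello, Tao, and Vu (2006). Split $\mathbf v_{r+1}=(\mathbf x,\mathbf y)$ according to $\pi$, and let $\mathbf x'$ be an independent copy of $\mathbf x$. By the Cauchy–Schwarz inequality, $\mathcal M'$ vanishes at both $(\mathbf x,\mathbf y)$ and $(\mathbf x',\mathbf y)$ with probability at least $\theta_0^2$.

Subtracting the two sets of equations gives a linear system in $\mathbf y$ with coefficient rows $(\mathbf x-\mathbf x')^T\mathbf M_\pi$. It has rank $g$ unless this row is zero for some nonzero $M\in\mathcal M'$. Two applications of Lemma 3 give

$$\theta_0^2\le(4b^2/\rho)^g\rho^b+\rho^g\le2\rho^g .$$

Put $j=\lceil n^{3/4}\rceil$. The probability that the dimension fails to drop at $j$ eligible steps among the first $N'$ is at most $N^j(2\rho^g)^{j/2}$, which is negligible. This proves the first statement.

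By (F2), each further column lowers a positive dimension with conditional probability at least $\beta$. The second statement follows from the Chernoff bound. □

In Lemmas 6–8, the matrix $\mathbf V$ has exactly $N$ columns. We set

$$\gamma=\frac1{1000(1+\kappa)},\quad u=4\lfloor n^{1-\gamma}\rfloor,\quad L=\lceil n^{2\gamma}\rceil,\quad w_0=\lceil n^{2/3}\rceil,\quad w_1=\lceil n^{3/2}\rceil,\quad h=\lfloor I/3\rfloor .$$

Fix three disjoint sets of rows of $\mathbf V$: a set $\Lambda$ of $u$ rows of $\mathbf A$, a set $\Gamma_1$ of $h$ rows of $\mathbf A$, and a set $\Gamma_2$ of $h$ rows of $\mathbf B$. We write $\mathbf V_1$ and $\mathbf V_2$ for the submatrices with rows $\Gamma_1$ and $\Gamma_2$.

The rows in $\Lambda$ are held in reserve until Lemma 8. Let $\mathbf X_0(\mathbf d)$ be $\mathbf X(\mathbf d)$ without the rows and columns belonging to $\Lambda$. It contains $\mathbf V_1\mathbf D\mathbf V_2^T$ as a submatrix.

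**Lemma 6.** *Outside a negligible event, the following hold.*

*(i) For $w_0\le s\le h$, any $s$ columns of $\mathbf V_1$ have rank larger than $s/2$. The same is true for $\mathbf V_2$.*

*(ii) Every $\mathbf d$ with weight between $w_0$ and $w_1$ has $\operatorname{rank}\mathbf X_0(\mathbf d)>L$.*

*(iii) Let $\boldsymbol\delta_1,\dots,\boldsymbol\delta_N\in\mathbb C^L$ be any vectors such that, for each $\mathbf f\ne\mathbf0$, at least $w_1$ of the numbers $\mathbf f^T\boldsymbol\delta_r$ are nonzero. Then the vectors $\boldsymbol\delta_r\otimes\mathbf v_r$ span a subspace of $\mathbb C^{Ln}$ of codimension less than $Lu/4$.*

*Proof.* (i) If $s$ columns have rank at most $s/2$, then at least $s/2$ of them lie in the span of their predecessors, which has dimension at most $h/2$. For each such column, this has conditional probability at most $\rho^{h/2}$. The total probability is at most $2\sum_{s\ge w_0}(2N)^s\rho^{sh/4}$, which is negligible.

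(ii) Condition on a $\mathbf V_1$ satisfying (i), and fix $w_1$ indices that are to contain the support of $\mathbf d$. A violation gives $\mathbf V_1\mathbf D\mathbf V_2^T=\mathbf W_1\mathbf W_2^T$, where $\mathbf W_1$ and $\mathbf W_2$ are $h\times L$.

This is a linear system in the entries of $\mathbf V_2$. Its rank is $h\operatorname{rank}(\mathbf V_1\mathbf D)\ge hw_0/2=\Omega(n^{5/3})$. It has degree 2 in the $w_1+2hL=O(n^{3/2})$ parameters $(\mathbf d,\mathbf W_1,\mathbf W_2)$. Lemma 3, summed over at most $N^{w_1}$ index sets, gives a negligible probability.

(iii) A violation gives a space $\mathcal R$ of $L\times n$ matrices, of dimension $Lu/4$, such that $\boldsymbol\delta_r^T\boldsymbol\Phi\mathbf v_r=0$ for all $\boldsymbol\Phi\in\mathcal R$ and all $r$. The vectors $\boldsymbol\delta$ with $\dim(\boldsymbol\delta^T\mathcal R)<u/4$ cannot include a basis of $\mathbb C^L$, for then $\dim\mathcal R<Lu/4$. So they lie in a hyperplane. Hence, there are $w_1$ indices $r$ with $\dim(\boldsymbol\delta_r^T\mathcal R)\ge u/4$.

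The corresponding columns $\mathbf v_r$ satisfy a linear system of rank at least $w_1u/4=\Omega(n^{5/2-\gamma})$. The system has degree 2 in its parameters, which are a basis of $\mathcal R$ and the $w_1$ vectors $\boldsymbol\delta_r$. There are $O(n^{2+3\gamma})$ parameters. Again, apply Lemma 3 and sum over the index sets. □

For a set $S$ of indices, let $Y_S$ be the variety of vectors $\mathbf d$ supported in $S$ with $\operatorname{rank}\mathbf X_0(\mathbf d)\le1$. It has degree at most $4^n$ and does not depend on the rows in $\Lambda$. The next lemma is the main step. Its idea is that a large $Y_S$ contains many independent vectors, and each of them imposes its own equations on $\mathbf V$.

**Lemma 7.** *Outside a negligible event, $\dim Y_S\le u/4$ for all $S$ with $|S|=N-4un$.*

*Proof.* Suppose that the statements of Lemma 6 hold, and that an irreducible component of $Y_S$ has dimension larger than $u/4$. Since $u/4\ge w_0+L$, this component spans at least $L$ dimensions after any $w_0$ coordinates are deleted. Hence, it contains points $\mathbf d^1,\dots,\mathbf d^L$ that remain linearly independent after every such deletion. Indeed, a general $L$-tuple of its points will do.

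Every nontrivial combination $\mathbf d$ of these points has weight larger than $w_0$, and $\operatorname{rank}\mathbf X_0(\mathbf d)\le L$. By Lemma 6(ii), its weight exceeds $w_1$. So Lemma 6(iii) applies to $\boldsymbol\delta_r=(d_r^1,\dots,d_r^L)^T$. Choose $T\subseteq S$, with $|T|\le Ln$, such that

$$\mathcal E=\operatorname{span}\{\boldsymbol\delta_r\otimes\mathbf v_r:r\in T\}\quad\text{has codimension less than }Lu/4. \tag{2}$$

Write $\mathbf X_0(\mathbf d^l)=\mathbf x_l\mathbf y_l^T$. We now fix $S$ and $T$, and bound the probability that such $\mathbf d^l$, $\mathbf x_l$, $\mathbf y_l$ exist.

Divide the rows of $\mathbf V$ into at most $2n/u$ groups of size at most $u$. Take the pairs of rows described in (F1), and discard those that meet $\Lambda$ or lie within one group. The remaining set $E$ has at least $N-3un$ pairs. Each pair $\{i,j\}\in E$ corresponds to an entry $\sum_rd_rv_{ir}v_{jr}$ of $\mathbf X_0(\mathbf d)$.

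Condition on the columns outside $T$. Let $\mathcal M$ be the space of forms $M(\mathbf v)=\sum_{\{i,j\}\in E}m_{ij}v_iv_j$ that vanish at $\mathbf v_r$ for all $r\in S\setminus T$. Then $\dim\mathcal M\ge un$. Identify $M$ with the symmetric $n\times n$ matrix $(m_{ij})$, which is zero outside $E$. There is a group $\Gamma$ such that restriction to the columns in $\Gamma$ has rank at least $u^2/2$ on $\mathcal M$. Fix such a group, and condition also on all entries of $\mathbf V$ outside the rows $\Gamma$.

For $M\in\mathcal M$ and $l=1,\dots,L$, we have

$$\sum_{r\in T}d_r^l\,M(\mathbf v_r)=\sum_{\{i,j\}\in E}m_{ij}\,(\mathbf x_l\mathbf y_l^T)_{ij}. \tag{3}$$

No pair in $E$ lies within $\Gamma$. Therefore, (3) is a linear system in the remaining random entries $v_{jr}$, $j\in\Gamma$, $r\in T$. It has degree 2 in the $O(L^2n)$ parameters $\boldsymbol\delta_r$ $(r\in T)$, $\mathbf x_l$, $\mathbf y_l$.

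We claim that its rank is at least $n^2$ whenever (2) holds. A linear combination of the equations (3) is given by forms $M^1,\dots,M^L\in\mathcal M$. Let $\boldsymbol\mu_j\in\mathbb C^{Ln}$ stack their $j$th columns. The coefficient of $v_{jr}$ in this combination is $\boldsymbol\mu_j^T(\boldsymbol\delta_r\otimes\mathbf v_r)$, which involves only entries on which we have conditioned.

The tuples $(\boldsymbol\mu_j)_{j\in\Gamma}$ range over a space of dimension at least $Lu^2/2$. All coefficients vanish only if each $\boldsymbol\mu_j$ annihilates $\mathcal E$. By (2), such tuples form a space of dimension at most $Lu^2/4$. The rank is thus at least $Lu^2/4\ge n^2$, as claimed.

By Lemma 3, the probability for fixed $S$ and $T$ is at most $\exp(O(L^2n\log n))\rho^{n^2}$. There are only $\exp(O(un\log n))=\exp(o(n^2))$ choices of $S$ and $T$. This completes the proof. □

**Lemma 8.** *Outside a negligible event, every solution has weight less than $w_0$ or larger than $N-4un$.*

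*Proof.* By Lemma 6(ii), we need only exclude solutions of weight larger than $w_1$ that are supported in a set $S$ with $|S|=N-4un$. Condition on all rows outside $\Lambda$. We may assume that Lemma 6(i) and the conclusion of Lemma 7 hold, since they concern only these rows.

Split $\Lambda$ into $u/2$ pairs of rows $(\boldsymbol\alpha,\boldsymbol\alpha')$. For the $j$th pair, let $Z_j$ be the set of $\mathbf d$ for which $\boldsymbol\alpha\mathbf D\mathbf V_2^T$ and $\boldsymbol\alpha'\mathbf D\mathbf V_2^T$ are linearly dependent. The $Z_j$ are independent and are defined by quadrics. A solution supported in $S$ lies in $Y_S$ and in every $Z_j$.

Fix $\mathbf d$ of weight larger than $w_1$. Its support contains at least $n^{1/2}$ disjoint sets of $h$ indices. By Lemma 6(i), on each set the columns of $\mathbf V_2\mathbf D$ have rank at least $h/2-1$ modulo any given line. If $\mathbf d\in Z_j$, then the first row is zero or the second lies on the line spanned by the first. Lemma 4 therefore gives

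$$\Pr(\mathbf d\in Z_j)\le2(cn^{-1/4})^{h/2-1}\le n^{-h/10}.$$

Apply Lemma 2 with $k=u/4$, $t=u/2$ and $e=2$. For fixed $S$, the probability is at most $8^nn^{-hu/40}$. The number of sets $S$ is at most $(3N/(4un))^{4un}\le n^{4\gamma un}$. Finally,

$$\frac h{40}\ge\frac n{160(1+\kappa)},\qquad 4\gamma n=\frac n{250(1+\kappa)} .$$

Hence, the total probability is $\exp(-\Omega(un\log n))$, which is negligible. □

We now return to $R$ components.

**Lemma 9.** *If $R\le R^*-\lambda n/\log n$ and $n$ is large, then a solution of weight at least $w_0$ exists with probability at most $\rho^{2n}$.*

*Proof.* The event increases with $R$, so let $R=\lfloor R^*-\lambda n/\log n\rfloor$. Put $t=N-R$, so that $t\le2n$. Sample $N$ columns. Independently, draw $t$ indices $r_1,\dots,r_t$ uniformly with replacement, and retain the first $R$ columns whose indices were not drawn. The retained columns have the required distribution. Each of their solutions is a solution for all $N$ columns with $d_{r_1}=\dots=d_{r_t}=0$.

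Condition on the $N$ columns, and let $Y$ be their variety of solutions. We may discard the negligible events of Lemma 8 and of Lemma 5 with $\mathcal Q'=\mathcal Q$. Then the map $M\mapsto(M(\mathbf v_r))_{r\le N}$ has rank at least $N-n^{3/4}$. Its image annihilates the kernel of $\mathbf d\mapsto\mathbf X(\mathbf d)$, so this kernel has dimension at most $n^{3/4}$. By (F3),

$$\dim Y\le k:=N-R^*+\lfloor n^{3/4}\rfloor,\qquad \deg Y\le4^n .$$

Let $\mathcal G$ be the set of solutions of weight at least $w_0$. By Lemma 8, each of them lies in the random hyperplane $d_{r_j}=0$ with probability at most $4un/N\le n^{-\gamma/2}$. Since $t-k\ge\lambda n/(2\log n)$, Lemma 2 with $e=1$ bounds the probability by

$$4^n\,2^{t}\,n^{-\gamma(t-k)/2}\le16^n\exp(-\gamma\lambda n/4)=\rho^{3n}.$$

Adding the negligible events gives the result. □

*Proof of Theorem 1.* (a) By Lemmas 1 and 9, it remains to consider solutions with support $S$ of size $s$, where $2\le s<w_0$. Let $\mathbf A_S$ and $\mathbf B_S$ be the corresponding submatrices. Sylvester's inequality gives

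$$(s-\operatorname{rank}\mathbf A_S)+(s-\operatorname{rank}\mathbf B_S)\ge s-1. \tag{4}$$

For $s=2$, this contradicts $k_A,k_B\ge2$. Exposing the columns one at a time shows that

$$\Pr(s-\operatorname{rank}\mathbf A_S\ge j)\le2^s\rho^{j(I-s)}, \tag{5}$$

and the same bound holds for $\mathbf B_S$. The two matrices are independent. Hence, the probability that (4) holds for some $S$ with $3\le s<w_0$ is at most

$$\sum_{s\ge3}(8N)^s\rho^{(s-1)(I-w_0)}\le\rho^{(2-o(1))I}.$$

By (5), the probability that $k_A\le1$ or $k_B\le1$ is $O(R^2\rho^{I})$. This proves (a).

(b) If the $\mathbf P_r$ are linearly dependent, there is a real solution of weight at least 2, and Lemma 1 applies. So we only need to treat the outcomes in which they are independent.

Condition on a nonzero $\mathbf P_1$. Near $\mathbf P_1$, the real rank-1 matrices form a manifold of codimension $R^*$. Let $\mathcal Q'$ be the $R^*$-dimensional space of forms that annihilate its tangent space at $\mathbf P_1$. Apply Lemma 5 to the columns $\mathbf v_2,\dots,\mathbf v_R$. Except with probability $\exp(-\Omega(n^{4/5}))$, no nonzero form in $\mathcal Q'$ vanishes at all of them.

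In that case, the real span of the $\mathbf P_r$ meets the manifold transversally at $\mathbf P_1$. Locally, the intersection is a manifold of dimension $R-R^*\ge2$. It is not contained in the $R$ lines spanned by the $\mathbf P_r$. This gives a real solution of weight at least 2, and Lemma 1 applies. □

*Proof of Corollary 1.* Two given columns of $\mathbf A$ are proportional with probability $2^{1-I}$, and two given columns of $\mathbf B$ with probability $2^{1-J}$. These events are pairwise independent, and their probabilities sum to $o(1)$. By the Bonferroni inequalities, their union has the stated probability. Each of them implies nonuniqueness. By Theorem 1(a), all other causes contribute at most $2^{-(2-o(1))I}$. □

## 3. The Threshold in Indscal

In Indscal, three linearly dependent columns of $\mathbf A$ already destroy uniqueness. Indeed, if they are pairwise independent, their matrices $\mathbf P_r$ span all symmetric matrices on a plane, and Lemma 1 applies. The necessary k-rank condition is therefore $k_A\ge3$.

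**Theorem 2.** *Suppose (B1\*) and (B2) hold, and let $I\to\infty$.*

*(a) Under (B3\*), the probability that $k_A\ge3$ and yet the decomposition is not essentially unique is at most $\rho^{(2-o(1))I}$. Consequently, the decomposition is essentially unique with probability at least $1-\rho^{(1-o(1))I}$. This holds even if the alternatives are not constrained to be of Indscal form.*

*(b) If $R\ge I(I-1)/2+2I^{4/5}$, then there is an essentially different real Indscal decomposition with probability $1-\exp(-\Omega(I^{4/5}))$.*

*(c) Under (B3\*), with $F$ uniform on $\{-1,1\}$ and $\rho=1/2$, the probability of nonuniqueness is $(1+o(1))\binom R2 2^{1-I}$.*

*Proof.* Put $\mathbf V=\mathbf A$, $n=J=I$ and $R^*=I(I-1)/2$. We verify (F1)–(F3) in two cases.

First, suppose that $F$ is not concentrated on a set $\{-x,x\}$. Let $\mathcal Q$ consist of all quadratic forms, so that $N=I(I+1)/2$. Forms with a cross term were treated below (F3). A nonzero diagonal form is a sum of independent terms, and the square of a draw from $F$ is not constant. Such a form is therefore nonzero with probability bounded away from zero. This gives (F2). The symmetric matrices of rank at most 1 have dimension $I=N-R^*$, which gives (F3).

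Second, suppose that $F$ is concentrated on $\{-x,x\}$, where necessarily $x\neq0$. Let $\mathcal Q$ be spanned by $v_1^2$ and the $v_iv_j$ with $i<j$, so that $N=R^*+1$. Fact (F2) follows as before, since $v_1^2$ is a nonzero constant. All $\mathbf P_r$ have a constant diagonal. The symmetric matrices of rank at most 1 with a constant diagonal form finitely many lines. This gives (F3).

In both cases, there are $R^*\ge N-n$ pairs of distinct rows, which gives (F1). Hence, Lemmas 5–9 apply.

(a) By Lemmas 1 and 9, only supports of size $2\le s<w_0$ remain. Inequality (4) now reads $s-\operatorname{rank}\mathbf A_S\ge\lfloor s/2\rfloor$. For $s=2,3$, this contradicts $k_A\ge3$. By (5), the other sizes contribute at most

$$\sum_{s\ge4}(2N)^s\rho^{\lfloor s/2\rfloor(I-w_0)}\le\rho^{(2-o(1))I}.$$

Also by (5), $\Pr(k_A\le2)=O(R^3\rho^I)$.

(b) In the second case, the $\mathbf P_r$ lie in a space of dimension $R^*+1<R$. They are linearly dependent, and Lemma 1 applies. In the first case, the real symmetric rank-1 matrices form a manifold of codimension $R^*$ in the space of symmetric matrices. The proof of Theorem 1(b) applies to this manifold without change.

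(c) A plane contains at most four sign vectors. Hence, $k_A\le2$ holds if and only if two columns are proportional. The argument for Corollary 1 completes the proof. □

## 4. Discussion

We have located the uniqueness threshold of CP and Indscal when the loadings are independent draws from an arbitrary fixed nondegenerate distribution, $\mathbf C$ has full column rank, and $I$ and $J$ are large and comparable. In CP, the threshold is $IJ-I-J+o(I+J)$. Both leading terms agree with those for continuous distributions. Assumption (A3) allows about $IJ/\sqrt2$ components, and the Indscal conjecture of Stegeman et al. (2006) allows about $I^2/\sqrt6$. For large arrays, random signs go beyond both numbers.

Some changes to the continuous theory are unavoidable. If $F$ has an atom, equal columns occur with positive probability, so uniqueness cannot be almost sure. Some restriction on the shape of the array is also needed, since sign matrices never give uniqueness when $R>2^{I-1}$, however large $J$ is.

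Our results are asymptotic, and the constants are too large to be informative for small arrays. They provide no algorithm, and they make no claim about the rank of $\mathbf U$. We also do not know whether the term of order $I/\log I$ in (A3\*) and (B3\*) can be removed. It arises in Lemma 9, where a degree that is exponential in $I$ is offset by gaining a power of $I$ for each additional deleted component.
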